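# Exponential Lower Bounds on MDP Formulations of Resource Allocation among Loosely-Coupled Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Shared resources can enter a multiagent Markov decision process (MDP) as external constraints or as part of the state. The second choice preserves Bellman's principle of optimality, but its usual form needs exponentially many states. We prove that no choice of states avoids exponential size. We allow any transient MDP whose rewards are linear in the agents' rewards, with arbitrary transition probabilities, cycles, and no bound on the horizon. For $n$ agents that each need one of $n$ tools, an exact formulation has at least $\binom{n}{\lfloor n/2\rfloor}$ state-action pairs, which is optimal up to a polynomial factor. When each task needs $d-1$ tools, a formulation that approximates the social welfare within a factor $\rho$ has size $2^{\Omega(n^{1-1/d}/(\rho\log n))}$. For $d=\lceil\log n\rceil$, this determines the trade-off between size and accuracy up to polylogarithmic factors in the exponent. The second bound holds for every uniquely solvable system of monotone equations with two arguments each, and therefore covers discounted turn-based stochastic games and risk-sensitive dynamic programming. Its proof extends the approximation method of circuit complexity to real-valued equations with feedback.

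## Introduction

We study how large an MDP must be if it is to decide how a team shares scarce resources. Dolgov and Durfee (2004) considered agents that act independently once they have been equipped from a common stock. Because folding the allocation into a joint MDP makes the state space exponentially large, they kept the resources outside the model, as constraints of a mixed integer linear program (MILP). They also identified the cost of this choice: Bellman's principle fails under such constraints, and so do the methods built on it. Their comparison, however, is with one particular MDP. It leaves open whether better-chosen states could restore Bellman's principle at polynomial cost, perhaps with some loss of welfare.

A natural approach to this question is through lower bounds on dynamic programming. The assignment problem requires exponentially large circuits of $\max$ and $+$ operations (Jerrum & Snir 1982). It also requires uncapacitated flow formulations, which correspond to deterministic MDPs, of size $\Omega(2^n/\sqrt n)$ (Fiorini & Pashkovich 2015). Jukna and Seiwert (2020) showed that such circuits can approximate much worse than greedy algorithms. The approximation method (Razborov 1985) applies to circuits with arbitrary monotone real operations (Pudlák 1997; Haken & Cook 1999). It gives a bound of $2^{n^{1/3-o(1)}}$ on monotone Boolean circuits for bipartite matching (Cavalar *et al.* 2025), a line of work continued by Rao (2026).

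All of these models are acyclic or can cheaply be made so. Cycles can be contracted in a flow formulation, and monotone Boolean loops, whose connection to the approximation method is known (Nakayama & Maruoka 1995), stabilize after linearly many rounds. In a stochastic model, value iteration can take arbitrarily long, so unrolling it gives no bound on size. Moreover, an MDP only has to respect the supply of a resource in expectation.

This work makes two main contributions. Theorem 1 gives a nearly exact lower bound for stochastic formulations with unbounded horizon. Theorem 2 shows that the growth persists under very coarse approximation, even if maximization and expectation are replaced by arbitrary monotone operations. To our knowledge, these are the first superpolynomial lower bounds for these models. Neither needs a complexity-theoretic assumption, and both hold for problems that are easy when the constraints are kept explicit.

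We first give an example and define the models. We then establish their basic properties and treat exact formulations. The remaining sections develop the method for approximate formulations and discuss tightness and consequences.

### Motivating Example

Suppose that a base station holds $n$ different instruments for $n$ rovers, and that each rover earns a reward that depends on the instrument it receives. With explicit constraints, this is an assignment problem with $n^2$ variables. The usual MDP serves the rovers in turn and remembers which instruments are gone, which takes about $2^n$ states.

A designer might try to remember less. The MDP could keep a random summary of the inventory, return instruments to stock with small probability, or revisit rovers many times. A single run might then hand out one instrument repeatedly, provided that the expected rewards come out right. We show that no such scheme saves more than a polynomial factor.

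### General Problem Description

Some restriction on the designer is necessary, since one could otherwise solve the problem first and write the answer as a one-state MDP. We require one transition structure to serve all values of the agents' rewards, as the usual construction does. The states need not have any interpretation, and policies need not describe allocations. Only the optimal value has to be right, exactly or approximately.

## The Model

We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. The indicator vector of a set $G$ is $\mathbf 1_G$, and $[e\in G]$ denotes the corresponding bit.

### Markov Decision Processes

An MDP has finitely many states $i$, a finite nonempty set of actions $a$ in each state, rewards $r_{ia}$, and transition probabilities $p_{iaj}$ with $\sum_jp_{iaj}\le1$. The missing probability leaves the system. There is one initial state $i_0$; an initial distribution can be simulated with one extra state. The *size* of an MDP is its number of state-action pairs.

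We consider *transient* MDPs, in which every pure (stationary deterministic) policy leaves the system with probability one from every state. Discounted MDPs are a special case, as are finite-horizon MDPs with time included in the state. We use the following standard facts (Bertsekas & Tsitsiklis 1996). The optimal values are the unique solution of

$$v_i=\max_a\Big(r_{ia}+\sum_jp_{iaj}v_j\Big),\tag{1}$$

the right-hand side is a contraction in a weighted maximum norm, and some pure policy is optimal from all states.

### Bellman Systems

Following Denardo (1967), we regard monotonicity as the essential feature of (eq. 1). Let $E$ be a finite set, and let the input be a subset $G\subseteq E$. A *Bellman system* of size $N$ has variables $z_1,\dots,z_N$. Each $z_g$ ranges over a nonempty compact real interval $I_g$ and has one equation, of the form

$$z_g=F_g(z_{g'},z_{g''})\qquad\text{or}\qquad z_g=F_g([e\in G]).\tag{2}$$

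Here $F_g$ is any nondecreasing function with values in $I_g$. It need not be continuous or computable, and the dependencies may be cyclic. We abbreviate the system as $z=\Phi_G(z)$.

We use Tarski's (1955) theorem in the following form. A nondecreasing map $\Phi$ from a complete lattice to itself has a fixed point. If $z\le\Phi(z)$, then some fixed point is at least $z$, and if $z\ge\Phi(z)$, then some fixed point is at most $z$. In particular, a Bellman system always has a solution.

The system *separates* a family of positive inputs from a family of negative inputs if there is a threshold $\theta$ such that every solution for a positive input has $z_1\ge\theta$, and every solution for a negative input has $z_1<\theta$.

### Assumptions

We thus assume that the equations are monotone and that all their solutions give the right answer. Without the first assumption, any polynomial-time algorithm could be written as a small system. The second is weaker than requiring a unique, correct solution, and Proposition 2 shows that it cannot be dropped.

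## Problem Description

### Tool-Allocation Problems

Fix $n,d\ge2$. There are $n$ agents and $d-1$ racks of $n$ tools each, with one unit of each of the $K=(d-1)n$ tools. We call agents and tools *items*. A *task* is an element $e\in E=[n]^d$. It uses agent $e_1$ and, for $2\le\ell\le d$, tool $e_\ell$ from rack $\ell$, and it earns a reward $w_e$.

A *packing* is a set of tasks no two of which share an item. It is *complete* if it has $n$ tasks. The optimal social welfare is

$$\mathrm{OPT}(\mathbf w)=\max_{\text{packings }M}\ \sum_{e\in M}w_e.\tag{3}$$

We write $\mathrm{OPT}(G)$ for $\mathrm{OPT}(\mathbf 1_G)$. Note that $E$ can be partitioned into $n^{d-1}$ complete packings, by fixing the differences $e_\ell-e_1$ modulo $n$.

This is a very simple case of the model of Dolgov and Durfee (2004). Each agent has one state, in which it performs a task or a noop and then stops. For $d=2$, with their normalizing constant set to one, the linear relaxation of their MILP is the assignment linear program and is exact. For every $d$, greedily choosing tasks by decreasing positive reward gives at least $\mathrm{OPT}/d$, since a chosen task blocks at most $d$ tasks of an optimal packing.

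### Problem Formulation

An *MDP formulation with ratio* $\rho\ge1$ is a transient MDP with fixed transitions and rewards $r_{ia}=\mathbf r_{ia}\cdot\mathbf w$, for fixed vectors $\mathbf r_{ia}\in\mathbb R^E$, whose optimal value $V(\mathbf w)$ at $i_0$ satisfies

$$\mathrm{OPT}(\mathbf w)/\rho\le V(\mathbf w)\le\mathrm{OPT}(\mathbf w)\qquad\text{for all }\mathbf w\in\mathbb R^E.\tag{4}$$

It is *exact* if $\rho=1$. The vectors $\mathbf r_{ia}$ may have negative entries, so this definition does not assume monotonicity in $\mathbf w$. For a pure policy $\pi$, the vectors of expected total reward solve

$$\mathbf q_i^\pi=\mathbf r_{i\pi(i)}+\sum_jp_{i\pi(i)j}\,\mathbf q_j^\pi,\tag{5}$$

and $V(\mathbf w)=\max_\pi\mathbf q^\pi_{i_0}\cdot\mathbf w$.

A *Bellman system with ratio* $\rho$ is one that separates the inputs with $\mathrm{OPT}(G)=n$ from those with $\mathrm{OPT}(G)<n/\rho$.

## Problem Properties

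### Equation Structure

We first check that the usual optimality equations are Bellman systems.

**Proposition 1** *Let $\Psi_G:\mathbb R^{\mathcal S}\to\mathbb R^{\mathcal S}$ be computed from its argument and the bits $[e\in G]$ by a fixed sequence of $N$ nondecreasing real operations with at most two arguments each. If every $\Psi_G$ is a contraction in some norm, then there is a Bellman system of size $O(N+|\mathcal S|+|E|)$ whose unique solution includes the fixed point of $\Psi_G$.*

**Proof:** Iterating $\Psi_\emptyset$ and $\Psi_E$ from zero shows that their fixed points satisfy $v^\emptyset\le v^E$. Introduce a variable for each bit, each coordinate of $v$, and each operation. Let its interval run from its value at $(v^\emptyset,\emptyset)$ to its value at $(v^E,E)$. By monotonicity, each operation maps the intervals of its arguments into its own interval. Equating each coordinate of $v$ with the corresponding output gives a Bellman system. Any solution yields a fixed point of $\Psi_G$ and is determined by it. ■

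This covers (eq. 1) whenever the rewards are nonnegative combinations of the bits. It also covers discounted turn-based games, robust backups over finite lists of scenarios, and entropy-regularized or risk-sensitive backups, since $\min(x,y)$ and $\log(2^x+2^y)$ are nondecreasing. The contraction modulus does not affect the size.

The next example shows that feedback among real variables can be very powerful.

**Proposition 2** *If only the least solution were required to be correct, every monotone property of subsets of $E$ would have a Bellman system of size $O(|E|)$.*

**Proof:** List the sets without the property as $Y_0,\dots,Y_{B-1}$. On the interval $[0,B]$, consider

$$z=\max_{e\in E}\Big(\lfloor z\rfloor+[e\in G]\cdot\big[\lfloor z\rfloor<B\text{ and }e\notin Y_{\lfloor z\rfloor}\big]\Big).$$

Each term is nondecreasing in $z$ and in $[e\in G]$. The solutions are $B$ and the integers $z<B$ with $G\subseteq Y_z$. Hence the least solution is $B$ exactly when $G$ has the property. ■

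### Reward Structure

Negative coefficients can be removed by potential-based reward shaping (Ng, Harada, & Russell 1999). Fiorini and Pashkovich (2015) use the corresponding fact for flows.

**Proposition 3** *In any MDP formulation, the vectors $\mathbf r_{ia}$ can be made nonnegative without changing the transitions or the function $V$.*

**Proof:** Let $\boldsymbol\phi_i(e)=\min_\pi\mathbf q_i^\pi(e)$. Applying (eq. 1) with $\mathbf w=-\mathbf 1_{\{e\}}$ for each $e$ gives

$$\mathbf r'_{ia}:=\mathbf r_{ia}+\sum_jp_{iaj}\boldsymbol\phi_j-\boldsymbol\phi_i\ge0.$$

With these rewards, the solution of (eq. 5) is $\mathbf q_i^\pi-\boldsymbol\phi_i$. Since $\mathrm{OPT}(-\mathbf 1_{\{e\}})=0$, (eq. 4) gives $\boldsymbol\phi_{i_0}(e)=-V(-\mathbf 1_{\{e\}})=0$. Thus $V$ is unchanged. ■

From now on, all reward vectors are nonnegative.

### Size of Exact Formulations

In a deterministic formulation, one can stop a path when half of the agents have been served and count the packings that pass through that point (Fiorini & Pashkovich 2015). A stochastic process with cycles need not have such a point. We replace it by a state-action pair at which the Bellman equations fail to commute with taking a majority over the agents.

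**Theorem 1** *Every exact MDP formulation has size at least*

$$\binom{n}{\lfloor n/2\rfloor}^{d-1}\ \ge\ \frac{2^K}{(n+1)^{d-1}}.$$

**Proof:** For an item $u$, let $\mathbf 1_u$ indicate the tasks that use $u$. Let $D_i(u)$ be the optimal value of state $i$ when $\mathbf w=\mathbf 1_u$. Exactness gives $D_{i_0}(u)=1$. Define the *signature* of $u$ at a pair $(i,a)$ as the list

$$\Big(\mathbf r_{ia}\cdot\mathbf 1_u,\ \ D_i(u),\ \ \big(D_j(u)\big)_{j:\,p_{iaj}>0}\Big).$$

Fix a complete packing $M$ and a pure optimal policy $\pi$ for $\mathbf w=\mathbf 1_M$, and write $\mathbf q_i=\mathbf q_i^\pi$. Let $R$ be the set of states reachable from $i_0$ under $\pi$. We say that $M$ *uses* the pairs $(i,\pi(i))$ with $i\in R$.

We have $\mathbf q_{i_0}\ge0$, $\mathbf q_{i_0}\cdot\mathbf 1_M=n$, and $\mathbf q_{i_0}\cdot\mathbf 1_u\le1$ for every item $u$. These conditions force $\mathbf q_{i_0}=\mathbf 1_M$. All terms of (eq. 5) are nonnegative, so $\mathbf q_i$ and $\mathbf r_{i\pi(i)}$ vanish outside $M$ for every $i\in R$.

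For a fixed $u$, the gaps $\gamma_i=D_i(u)-\mathbf q_i\cdot\mathbf 1_u$ are nonnegative. By (eq. 1) and (eq. 5), they satisfy $\gamma_i\ge\sum_jp_{i\pi(i)j}\gamma_j$. Since $\gamma_{i_0}=0$, they vanish on $R$. Therefore

$$D_i(u)=\mathbf q_i\cdot\mathbf 1_u=\mathbf q_i(e)\qquad(i\in R),\tag{6}$$

where $e$ is the task of $M$ that uses $u$. It follows that, at every pair used by $M$, the $d$ items of each task of $M$ have the same signature.

Call a pair *flat* if more than $n/2$ agents share a signature whose first entry is zero. Suppose that $M$ uses only flat pairs. Then for every $i\in R$, the function $D_i$ takes a single value $\mu_i$ on more than half of the agents. Choose an agent $u$ with the majority signature at $(i,\pi(i))$. It has $D_i(u)=\mu_i$ and $D_j(u)=\mu_j$ for every successor $j$, so (eq. 5) and (eq. 6) give

$$\mu_i=\sum_jp_{i\pi(i)j}\,\mu_j\qquad(i\in R).$$

Transience implies that $\mu=0$ on $R$, which contradicts $\mu_{i_0}=1$. Thus every complete packing uses a pair that is not flat.

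It remains to count the packings that use a given non-flat pair $(i,a)$. A complete packing consists of $d-1$ bijections, from the agents to each rack. There are two cases.

- No signature is shared by more than $n/2$ agents. If the classes of agents with equal signatures have sizes $n_1,n_2,\dots$, then each bijection has at most $\prod_cn_c!$ choices, because it preserves signatures. As the factorial is log-convex and every $n_c\le n/2$, this product is at most $\lfloor n/2\rfloor!\,\lceil n/2\rceil!$.
- More than $n/2$ agents share a signature with a positive first entry. Each of them has a task in the support of $\mathbf r_{ia}$, and that task must belong to $M$. Each bijection then has at most $\lfloor n/2\rfloor!$ choices.

So a non-flat pair is used by at most $(\lfloor n/2\rfloor!\,\lceil n/2\rceil!)^{d-1}$ of the $(n!)^{d-1}$ complete packings, and the bound follows. ■

## Lower-Bound Method

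The preceding proof depends on exact equalities and on linearity. In this section we remove both requirements.

**Theorem 2** *Let $n,d\ge2$ and $\rho\ge1$, and put*

$$\xi=\frac{n^{1-1/d}}{\rho\log n}.$$

*Every Bellman system with ratio $\rho$ has size at least $2^{\xi/6000}$. Every MDP formulation with ratio $\rho$ has size at least $2^{c\xi}$, where $c>0$ is an absolute constant.*

We first prove a general criterion for Bellman systems and then verify it for tool allocation.

### Approximating a Fixed Point

Razborov's method replaces the gates of a circuit, in order, by simple functions, and adds up the errors. A cyclic system has no such order, and following an iteration would accumulate an unbounded number of errors. Instead, we choose all the simple functions at once, as a fixed point of an operator on tables, and count errors only at that fixed point.

A nonempty family $\mathcal F$ of $j$-element subsets of $E$ is *$\lambda$-spread* if every $T\subseteq E$ is contained in at most $\lambda^{-|T|}|\mathcal F|$ of its members.

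**Theorem 3** *Let $k\ge1$ be an integer, $\lambda>0$, $\delta=1/(2|E|)$, and $\delta\le\varepsilon\le1/2$. Let $X$ and $Y$ be random subsets of $E$ such that:*

*(a) $\Pr[T\subseteq X]\le(\varepsilon/\lambda)^{|T|}$ whenever $|T|\le2k$;*

*(b) for every $\lambda$-spread family of $j$-element sets with $1\le j\le2k$, the probability that $Y$ contains no member is at most $\delta^{4k}$;*

*(c) $\Pr[S\subseteq Y]\ge|E|^{-k}$ whenever $|S|\le k$.*

*Then every Bellman system that separates the possible values of $X$ (positive) from those of $Y$ (negative) has size at least $\varepsilon^{-k}$.*

**Proof:** Suppose that such a system has size $N<\varepsilon^{-k}$ and threshold $\theta$.

*Construction.* For a nondecreasing function $f:2^E\to I_g$ and a set $S\subseteq E$, define

$$f^*(S)=\max\big\{\tau\in I_g:\ \Pr[f(S\cup Y)<\tau]\le\delta^{2k+|S|}\big\}.\tag{7}$$

The maximum exists, since the probability is zero at $\min I_g$ and is nondecreasing and left-continuous in $\tau$. We have $f^*(S)\ge f(S)$, and increasing $f$ cannot decrease $f^*$.

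A *table* $A$ assigns a value $A_g(S)\in I_g$ to each variable $g$ and each set $S$ with $|S|\le k$. Tables form a complete lattice under the coordinatewise order. For an input $G$, put

$$A_g[G]=\max\{A_g(S):S\subseteq G,\ |S|\le k\},\qquad f_g(G)=\big(\Phi_G(A[G])\big)_g.$$

The function $f_g$ is nondecreasing in $G$ and in $A$. The map that sends $A$ to the table with entries $f_g^*(S)$ is therefore nondecreasing. By Tarski's theorem, we can fix a table with

$$A_g(S)=f_g^*(S)\qquad\text{for all }g\text{ and all }|S|\le k.\tag{8}$$

*Critical sets.* Call $T$ *critical* for $g$ if $f_g^*(T)>f_g^*(C)$ for every proper subset $C$ of $T$. We claim that, for $1\le j\le2k$, the family $\mathcal C$ of such sets of size $j$ has at most $\lambda^j$ members.

Suppose not. Choose an inclusion-maximal set $C$ that is contained in at least $\lambda^{-|C|}|\mathcal C|$ members. The empty set qualifies, and $|C|<j$ because $\lambda^{-j}|\mathcal C|>1$. Let $\mathcal C'$ consist of the members that contain $C$. By maximality, $\{T\setminus C:T\in\mathcal C'\}$ is $\lambda$-spread.

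Let $\tau=\min_{T\in\mathcal C'}f_g^*(T)$, so that $\tau>f_g^*(C)$. If $f_g(C\cup Y)<\tau$, then either $Y$ contains none of the sets $T\setminus C$, or some $T\in\mathcal C'$ has $T\cup Y=C\cup Y$ and hence $f_g(T\cup Y)<f_g^*(T)$. By (b) and (eq. 7),

$$\Pr[f_g(C\cup Y)<\tau]\le\delta^{4k}+|E|^{j-|C|}\delta^{2k+j}\le\delta^{2k+|C|},$$

because each of the two terms is at most half of the right-hand side. Thus $f_g^*(C)\ge\tau$. This contradiction proves the claim.

*Positive inputs.* By (a) and the claim, the probability that $X$ contains a set of size in $(k,2k]$ that is critical for some variable is at most

$$N\sum_{j>k}\varepsilon^j\le N\varepsilon^k<1.$$

Fix a value of $X$ that contains no such set.

For each $g$ there is a set $T_0\subseteq X$ with $|T_0|\le2k$ and $f_g(T_0)=f_g(X)$. For an equation of the first kind in (eq. 2), take the union of two sets that attain $A_{g'}[X]$ and $A_{g''}[X]$. For an equation of the second kind, take $X\cap\{e\}$.

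Since $f_g^*(T_0)\ge f_g(X)$, there is a minimal $T\subseteq T_0$ with $f_g^*(T)\ge f_g(X)$. This set is critical, so $|T|\le k$, and (eq. 8) gives $A_g[X]\ge f_g(X)$.

Hence $A[X]\ge\Phi_X(A[X])$, and some solution for $X$ is at most $A[X]$. Consequently $A_1[X]\ge\theta$, so there is a set $S_0$ with $|S_0|\le k$ and $A_1(S_0)\ge\theta$.

*Negative inputs.* Call $Y$ *regular* if $f_g(S\cup Y)\ge A_g(S)$ for all $g$ and all $|S|\le k$. By (eq. 7) and (eq. 8), the probability that $Y$ is not regular is at most

$$N\sum_{j=0}^k|E|^j\delta^{2k+j}<2N\delta^{2k}<2\delta^k\le|E|^{-k}.$$

By (c), some regular value of $Y$ contains $S_0$. Applying regularity to the sets $S\subseteq Y$ gives $A[Y]\le\Phi_Y(A[Y])$. Some solution for $Y$ is therefore at least $A[Y]$. That solution has $z_1\ge A_1(S_0)\ge\theta$, which contradicts separation. ■

### Inputs with Low Welfare

Our negative inputs route every rewarding task through a small set of bottleneck items. For each coordinate $\ell\in[d]$, draw $s$ independent uniform samples from $[n]$ and *mark* the corresponding items. Let $Y$ be the set of tasks that use a marked item. The tasks of a packing use distinct marked items, so

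$$\mathrm{OPT}(Y)\le ds.\tag{9}$$

The next lemma supplies condition (b). Its counting step and its repeated shrinking of sets adapt the proofs of the spread lemma (Alweiss *et al.* 2021; Frankston *et al.* 2021). Here a single marked item suffices to admit a task, and we repeat unsuccessful rounds so that the failure probability decays exponentially in the number of samples.

**Lemma 1** *Let $Q\ge1$, $L=\lceil16Q\rceil$, and $h\ge0$. Let $\mathcal F$ be an $(n/Q)^d$-spread family of $j$-element sets of tasks, with $j\ge1$. If $s\ge L(j\log L+h)$, then the probability that $Y$ contains no member of $\mathcal F$ is at most $4\cdot2^{-dh/2}$.*

**Proof:** We reveal an unlimited sequence of samples in batches and bound the number needed. During the process, $Y$ denotes the tasks that use an item marked so far.

We maintain a collection of *surviving* members of $\mathcal F$. Each survivor $x$ has a *residual* $T(x)\subseteq x$ such that $T(x)\cup Y$ contains a member of $\mathcal F$. Initially all members survive and $T(x)=x$.

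Put $\eta=1/\log L\le1/4$. A stage begins with all residuals of size at most $t$ and ends with all of size at most $t'=\lfloor(1-\eta)t\rfloor$. We start with $t=j$ and stop when $t=0$. A batch in this stage has $Lt$ fresh samples in each coordinate.

*One batch.* Fix a size $b$ with $t'<b\le t$. Using a fixed order on $E$, write each residual of size $b$ as a word in $[n]^{db}$. For a word $y$, let $\omega(y)$ be the fraction of $\mathcal F$ that survives with residual $y$. Since $T(x)\subseteq x$, spreadness gives $\omega(y)\le(Q/n)^{db}$.

Choose $x$ uniformly from $\mathcal F$. If it survives with a residual of size $b$, form an array $Z$ with $db$ rows and $L$ columns as follows. In each row, place the corresponding letter of $T(x)$ in an independent uniformly random column. Fill the other entries with fresh samples of that letter's coordinate, using each sample at most once. Let $J\in[L]^{db}$ list the chosen columns, and write $Z_J$ for the word that they select. Any particular outcome $(Z,J)$ has probability

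$$\omega(Z_J)\,L^{-db}\,n^{-db(L-1)}\le(Q/L)^{db}\,n^{-dbL}.\tag{10}$$

Call a selector $J'$ *admissible* for $Z$ if $\omega(Z_{J'})>0$. The rows form $b$ groups, one for each task, and the distance between two selectors is the number of groups in which they differ. Call $(Z,J)$ *stuck* if $J$ is admissible and every admissible selector is at distance less than $\eta b$ from $J$.

For a given $Z$, all stuck selectors lie within that distance of any one of them. Their number is thus at most $2^bL^{d\eta b}=2^b2^{db}$. Summing (eq. 10) over the $n^{dbL}$ arrays shows that a stuck outcome has probability at most

$$2^b(2Q/L)^{db}\le2^b8^{-db}.\tag{11}$$

If the outcome is not stuck, take an admissible $J'$ at distance at least $\eta b$ from $J$. The word $Z_{J'}$ is a residual, so together with $Y$ it contains a member of $\mathcal F$. Each of its tasks at which $J'$ differs from $J$ uses a freshly marked item and now belongs to $Y$. Its other tasks belong to $T(x)$, and there are at most $t'$ of them. They form a new residual for $x$.

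*One stage.* Let $\beta_b$ be the fraction of $\mathcal F$ that survives with residual size $b$ but admits no residual of size at most $t'$ after the batch. By (eq. 11), $\mathbb E\beta_b\le2^b8^{-db}$, conditionally on all earlier batches. Accept the batch if

$$\sum_{t'<b\le t}\beta_b\le\sum_{t'<b\le t}2^{-b}.$$

Since $d\ge2$ and each such $b$ is at least $t/2$, Markov's inequality bounds the probability of rejection by

$$\max_{t'<b\le t}(4\cdot8^{-d})^b\le\max_{t'<b\le t}4^{-db}\le2^{-dt}.$$

After a rejection, keep the old residuals and draw another batch. After an acceptance, discard the members counted by the $\beta_b$, shrink the other residuals, and begin the next stage.

*All stages.* Different stages involve disjoint ranges of $b$, so the discarded fraction is at most $\sum_{b=1}^j2^{-b}<1$. Some member therefore survives with an empty residual, and the final $Y$ contains a member of $\mathcal F$.

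The values of $t$ sum to at most $j/\eta$, so accepted batches use at most $Lj\log L$ samples per coordinate. Rejected batches use $LW$ samples per coordinate, where $W$ is the sum of their values of $t$. Given the past, stage $t$ has exactly $\nu$ rejections with probability at most $2^{-dt\nu}$. Hence

$$\mathbb E\,2^{dW/2}\le\prod_{t\ge1}\sum_{\nu\ge0}2^{-dt\nu/2}\le\prod_{t\ge1}\frac1{1-2^{-t}}<4.$$

Thus $\Pr[W>h]\le4\cdot2^{-dh/2}$. If $W\le h$, the process ends within the first $s$ samples. ■

### Completing the Bound

**Proof of Theorem 2:** Consider first a Bellman system of size $N$, and let $k=\lfloor\xi/(3000d)\rfloor$.

The system must read a task from every complete packing, since otherwise its equations for that packing would be the same as those for $\emptyset$. Thus $N\ge n^{d-1}\ge2^{d/2}$, which proves the bound if $k=0$.

For $k\ge1$, we apply Theorem 3 with

$$Q=6n^{1/d},\quad\lambda=(n/Q)^d,\quad\varepsilon=2^{-d},\quad L=\lceil16Q\rceil,\quad s=\lceil30Lk\log n\rceil.$$

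Let $X$ be a uniformly random complete packing, and let $Y$ be as above. Since $L\le97n^{1/d}$, (eq. 9) gives

$$\mathrm{OPT}(Y)\le ds<3000\,dk\,n^{1/d}\log n\le n/\rho.$$

The system therefore separates $X$ from $Y$. We also have $\delta=1/(2n^d)\le\varepsilon$, and it remains to check the three conditions.

For (a), a set that is not a packing is never contained in $X$. A packing of size $j$ is contained in $X$ with probability

$$\big(n(n-1)\cdots(n-j+1)\big)^{-(d-1)}\le(3/n)^{(d-1)j}\le(\varepsilon/\lambda)^j,$$

because the product in parentheses is at least $(n!)^{j/n}\ge(n/3)^j$, and $\varepsilon/\lambda=3^d/n^{d-1}$.

For (b), apply Lemma 1 with $h=14k\log n$. Its hypothesis holds because $j\le2k$ and $\log L\le8\log n$. The failure probability is at most $4n^{-7dk}\le n^{-6dk}\le\delta^{4k}$.

For (c), $Y$ contains $S$ whenever the first $|S|$ agent samples are the agents of the tasks of $S$, in a fixed order. This has probability $n^{-|S|}\ge|E|^{-k}$.

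Theorem 3 now gives $N\ge2^{dk}\ge2^{\xi/6000}$.

Next consider an MDP formulation of size $N$. We have $N\ge2$, since otherwise $V$ would be linear and nonnegative, and hence zero. We may therefore assume that $\xi>1$, so that $\rho<n^{1-1/d}$. By Propositions 1 and 3, (eq. 1) with $\mathbf w=\mathbf 1_G$ gives a Bellman system of size $O(N(N+n^d))$. By (eq. 4), it has ratio $\rho$, with threshold $n/\rho$.

To remove the term $n^d$, let $M$ be a complete packing. An optimal policy for $\mathbf 1_M$ has $\mathbf q_{i_0}\cdot\mathbf 1_M\ge n/\rho$ and $\mathbf q_{i_0}\cdot\mathbf 1_E\le n$. Since $\mathbf q_{i_0}$ is a nonnegative combination of reward vectors, some nonzero reward vector has at least a $1/\rho$ fraction of its mass on $M$. One vector can have this property for at most $\rho$ disjoint packings. Hence $N\ge n^{d-1}/\rho\ge n^{d/4}$.

The Bellman system thus has size $O(N^5)$. As $N\ge2$, the first part of the theorem gives $N\ge2^{c\xi}$. ■

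## Discussion

### Tightness

The usual MDP serves the agents in order and records the tools already handed out. An action selects a task whose tools are free and either collects or declines its reward. Every packing extends to a complete one, so this formulation is exact. Its size is

$$2\sum_{m=0}^{n-1}\left(\binom nm(n-m)\right)^{d-1}\le2n^d\binom n{\lfloor n/2\rfloor}^{d-1}.$$

Theorem 1 is therefore tight within a factor of twice the number of tasks.

For $1\le\rho\le n$, take a single state with one terminating action for each packing of at most $\lceil n/\rho\rceil$ tasks. This formulation has ratio $\rho$, because it can select the most valuable tasks of an optimal packing, and its size is at most $(n^d+1)^{\lceil n/\rho\rceil}$. For $d=\lceil\log n\rceil$, we have $n^{1/d}\le2$ and $K=\Theta(n\log n)$. The minimum size $N(\rho)$ of an MDP formulation then satisfies

$$\Omega\!\left(\frac K{\rho\log^2K}\right)\le\log N(\rho)\le O\!\left(\frac{K\log K}\rho\right).$$

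The separation also holds for instances of polynomial size. For any $0<\alpha<1$, fix $d>2/\alpha$. The greedy algorithm attains the constant ratio $d$, whereas an MDP needs size $2^{\Omega(n^{\alpha/2})}$ to attain even the ratio $n^{1-\alpha}$.

### MDPs as a Bidding Language

Dolgov and Durfee (2006) proposed that agents bid for resources by submitting MDPs whose actions are enabled by those resources. They proved that every nondecreasing valuation can be expressed in this way, using exponential size. Theorem 2 shows that superpolynomial size is necessary even for a very simple valuation.

Take $n^2$ resources indexed by $E=[n]^2$, and give the bundle $G$ the value $\mathrm{OPT}(G)$. In the language of OR bids with dummy goods (Nisan 2000), this valuation needs only $n^2$ atomic bids.

**Corollary 1** *Fix $\rho\ge1$. Consider a transient MDP in which actions require sets of resources and every state has an action that requires none. If its optimal value under each bundle $G$ lies between $\mathrm{OPT}(G)/\rho$ and $\mathrm{OPT}(G)$, then its size is $2^{\Omega(\sqrt n/\log n)}$.*

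**Proof:** Let $H$ exceed the absolute optimal values of all states under all bundles. In (eq. 1), replace the term of each action by its minimum with the numbers $H(2[e\in G]-1)$, over the resources $e$ that the action requires. The operator remains monotone and remains a contraction in the same weighted maximum norm. The optimal value function under $G$ is its fixed point. For an MDP of size $N$, Proposition 1 gives a Bellman system with ratio $\rho$ and size $O(N(N+n^2))$, and Theorem 2 applies with $d=2$. ■

## Conclusions and Future Work

We have shown that the advantage of treating shared resources as explicit constraints does not come from a poor choice of joint state space. Even when the constrained problem is a small linear program, an exact unconstrained MDP must be essentially as large as the one that stores the whole inventory. Approximation, adversarial moves, and nonlinear monotone backups do not bring the size down to a polynomial.

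The bounds concern explicit models whose structure is independent of the task rewards. They do not limit reward-dependent search or price-adjustment methods, and they do not prevent a large MDP from having a short factored description.

Two questions remain open here. For $d=2$ and a constant ratio greater than one, our bounds place the logarithm of the minimum size only between $\Omega(\sqrt n/\log n)$ and $O(n)$. It would also be useful to know how the size decreases when some of the resource constraints are kept explicit and the rest are folded into the state.

## References

Alweiss, R.; Lovett, S.; Wu, K.; and Zhang, J. 2021. Improved bounds for the sunflower lemma. *Annals of Mathematics* 194(3):795–815.

Bertsekas, D. P., and Tsitsiklis, J. N. 1996. *Neuro-Dynamic Programming*. Athena Scientific.

Cavalar, B.; Göös, M.; Riazanov, A.; Sofronova, A.; and Sokolov, D. 2025. Monotone circuit complexity of matching. arXiv:2507.16105.

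Denardo, E. V. 1967. Contraction mappings in the theory underlying dynamic programming. *SIAM Review* 9(2):165–177.

Dolgov, D. A., and Durfee, E. H. 2004. Optimal resource allocation and policy formulation in loosely-coupled Markov decision processes. In *Proceedings of the Fourteenth International Conference on Automated Planning and Scheduling*.

Dolgov, D. A., and Durfee, E. H. 2006. Resource allocation among agents with MDP-induced preferences. *Journal of Artificial Intelligence Research* 27:505–549.

Fiorini, S., and Pashkovich, K. 2015. Uncapacitated flow-based extended formulations. *Mathematical Programming* 153:117–131.

Frankston, K.; Kahn, J.; Narayanan, B.; and Park, J. 2021. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics* 194(2):475–495.

Haken, A., and Cook, S. A. 1999. An exponential lower bound for the size of monotone real circuits. *Journal of Computer and System Sciences* 58(2):326–335.

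Jerrum, M., and Snir, M. 1982. Some exact complexity results for straight-line computations over semirings. *Journal of the ACM* 29(3):874–897.

Jukna, S., and Seiwert, H. 2020. Approximation limitations of pure dynamic programming. *SIAM Journal on Computing* 49(1).

Nakayama, K., and Maruoka, A. 1995. Loop circuits and their relation to Razborov's approximation model. *Information and Computation* 119(2):154–159.

Ng, A. Y.; Harada, D.; and Russell, S. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. In *Proceedings of the Sixteenth International Conference on Machine Learning*, 278–287.

Nisan, N. 2000. Bidding and allocation in combinatorial auctions. In *Proceedings of the Second ACM Conference on Electronic Commerce*, 1–12.

Pudlák, P. 1997. Lower bounds for resolution and cutting plane proofs and monotone computations. *Journal of Symbolic Logic* 62(3):981–998.

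Rao, A. 2026. Monotone circuit lower bounds from spread matchings. Preprint.

Razborov, A. A. 1985. Lower bounds on monotone complexity of the logical permanent. *Matematicheskie Zametki* 37(6):887–900.

Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics* 5(2):285–309.
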